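# The Approximability of Robust Fair Clustering under Arbitrary Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust fair clustering, every cluster must represent each group proportionally under every coloring in an uncertainty set. Duppala, Luque, Dickerson and Esmaeili gave a $k$-center algorithm for one family of such sets. We treat every uncertainty set over which linear functions can be optimized, for $k$-center, $k$-median and $k$-means. Fix a sufficiently small violation $\lambda$ of the proportion bounds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best approximation ratio achievable in polynomial time is $\Theta(\log D)$, where $D$ is the VC dimension of the possible groups. For a list of $N$ colorings it is $\Theta(\log\log N)$. For $k$-center we also determine the dependence on the violation: the ratio is $\Theta(\lambda^{-1}\log D)$ whenever $D\ge\lambda^{-2}$. Finally, we show that knowing nothing at all about the groups costs a factor $\Theta(\lambda^{-1}\log n)$ in radius.

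## 1 Introduction

When decisions about people are made cluster by cluster, the composition of the clusters matters. The group fairness notion of Chierichetti et al. (2017), Bercea et al. (2019) and Bera et al. (2019) asks that each demographic group make up a prescribed share of every cluster. Enforcing it seems to require the group of every point. In practice, memberships are often self-reported, imputed or missing.

Duppala et al. (2024) approached this difficulty through robust optimization. The decision maker specifies an *uncertainty set* of plausible colorings, and the clustering must be fair under all of them. Their set starts from one coloring and lets each group gain and lose a bounded number of points. For $k$-center they obtain a 3-approximation with a small violation of the proportion bounds.

Their algorithm uses a special feature of this set. Its constraints reduce to counts under a single coloring, so points of one color are interchangeable and a network flow can round the relaxation. Other natural descriptions of noise lack this feature. One may have several competing imputation models, errors confined to an unknown region, or a different confidence in each label. Then no two points need be interchangeable.

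We ask what can be achieved for an arbitrary uncertainty set, and which property of the set governs the answer. Suppose that the proportions in each cluster may miss their bounds by a small constant $\lambda$. For all three standard objectives we give an algorithm and a matching NP-hardness result.

| Uncertainty set | Best approximation ratio |
|---|---|
| a list of $N$ colorings | $\Theta(\log\log N)$ |
| VC dimension at most $D$ | $\Theta(\log D)$ |
| unrestricted, on $n$ points | $\Theta(\log n)$ |

These ratios do not depend on $k$, on the number of colors, or on the proportion bounds. Fairness holds in every cluster, however small, under all colorings at once.

**Outline and Contributions:** Sections 2 and 3 cover earlier work and notation, and Section 4 states the problem. Section 5.1 gives the algorithm (Theorem 5.1). Its main step is a partition in which every part is either nearly isolated or large enough to be rounded at random. Section 5.2 gives the lower bound (Theorem 5.2), which for $k$-center matches in $\lambda$ as well. Section 5.3 gives a $k$-center algorithm that never reads a label, and shows that its loss is optimal (Theorem 5.3). All proofs are in the appendices. The results are theoretical, and we have not optimized constants.

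## 2 Additional Related Work

Bera et al. (2019) allow each point to lie in up to $\Delta$ known groups. They obtain a constant ratio with an additive error of $4\Delta+3$ points. A list of $N$ colorings fits their model with $\Delta=N$, but the guarantee then says nothing about clusters with fewer than $N$ points. Cheng et al. (2026) obtain fractional assignments for Euclidean $k$-means under general homogeneous cluster constraints. Lee et al. (2026) handle many subgroups by a penalty method. Bounded VC dimension is used in *Equitable Partitions under Combinatorial Constraints* (2026) to obtain representative equal-size parts whose costs are close to one another. Brubach et al. (2020) pay a logarithmic factor in $k$-center for a different notion of fairness, which concerns the separation of nearby points.

We use several classical tools: ball growing (Awerbuch, 1985), rounding on a forest (Lenstra et al., 1990), filtering (Charikar et al., 2002), and bit-by-bit rounding (Lovász et al., 1986). Partitions in which every part has a small boundary are known as Følner tilings. Downarowicz et al. (2019) construct them for amenable groups, and Elek and Timár (2023) for classes of bounded-degree graphs. The idea of absorbing leftover points through a matching argument comes from that literature. Our reduction uses expanders to enforce consistency, as do Papadimitriou and Yannakakis (1991). Hard instances of large girth appear in Dinitz et al. (2016).

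## 3 Preliminaries and Previous Noise Models

### 3.1 Preliminaries

Let $\mathcal P$ be a set of $n\ge2$ points with a metric $d$. Distinct points may be at distance zero. A *solution* consists of at most $k$ centers $S\subseteq\mathcal P$ and an assignment $\phi:\mathcal P\to S$. Unused centers are discarded. The cost of a solution is
$$\Big(\sum_{j\in\mathcal P} d(j,\phi(j))^p\Big)^{1/p},\qquad p\in\{1,2,\infty\}.$$
These objectives are $k$-median, the square root of $k$-means, and $k$-center. For $p=\infty$ we put $1/p=0$, and a weighted expression $(\sum_i w_i\delta_i^p)^{1/p}$ means the largest $\delta_i$ with $w_i>0$.

A *centered partition* $\Pi$ is a partition with a center $c_C\in\mathcal P$ for each part $C$. It may have any number of parts, and centers need not be distinct or belong to their parts. Its cost, $\operatorname{cost}(\Pi)$, is defined as above. We write $B(v,r)$ for the closed ball of radius $r$ around $v$.

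A *coloring* is a map $\chi:\mathcal P\to\mathcal H$. Each color $h\in\mathcal H$ has proportion bounds $0\le l_h\le u_h\le1$.

### 3.2 Previous Noise Models in Fair Clustering

Esmaeili et al. (2020) give each point a distribution over colors and require fairness in expectation. Chhabra et al. (2023) study adversarial label changes empirically.

In the model of Duppala et al. (2024), color $h$ may gain $m_h^+$ points and lose $m_h^-$ points relative to a given coloring $\chi$. They show that robust fairness of a cluster $C$ then amounts to
$$l_h|C|+m_h^-\ \le\ |C\cap\chi^{-1}(h)|\ \le\ u_h|C|-m_h^+\qquad\text{for all }h.$$
Their 3-approximation for $k$-center violates the proportion bounds by at most $2/\sum_hm_h^-$.

## 4 Our Noise Model and Problem Statement

Let $\mathcal U$ be any nonempty set of colorings. The possible versions of group $h$ form the family $\mathcal G_h=\{\chi^{-1}(h):\chi\in\mathcal U\}$. Put $\mathcal G=\bigcup_h\mathcal G_h$. We also allow *margins* $m_h^+,m_h^-\ge0$, which protect against further arbitrary errors on top of each coloring in $\mathcal U$.

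A nonempty set $C$ is *$\lambda$-fair* if
$$(l_h-\lambda)|C|+m_h^-\ \le\ |C\cap G|\ \le\ (u_h+\lambda)|C|-m_h^+\qquad\text{for all }h\text{ and }G\in\mathcal G_h.\tag{1}$$
A solution is *$\lambda$-violating* if all its clusters are $\lambda$-fair. Let $\mathrm{OPT}$ be the least cost of a $0$-violating solution. The model of Duppala et al. is the case $|\mathcal U|=1$, and $\lambda$ is their measure of violation.

We access $\mathcal U$ through a linear optimization oracle. Given $h$ and rational weights $w$ of either sign on $\mathcal P$, it returns a set $G\in\mathcal G_h$ maximizing $w(G)$. For an explicit list of colorings, the oracle scans the list.

Let $D\ge2$ be an upper bound on the VC dimension of $\mathcal G$. We can always take $D=n$. If each point lies in at most $N$ members of $\mathcal G$, then a shattered set of size $a$ satisfies $2^{a-1}\le N$. In particular, a list of $N$ colorings has dimension at most $1+\log_2N$.

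Disjoint unions of $\lambda$-fair sets are $\lambda$-fair. As in earlier work on fair clustering, this lets us postpone the bound on the number of centers.

**Observation 4.1.** *Given a centered partition $\Pi$ into $\lambda$-fair parts, we can compute a $\lambda$-violating solution of cost at most $2\operatorname{cost}(\Pi)+O(\mathrm{OPT}_0)$ in polynomial time, without reading any colors. Here $\mathrm{OPT}_0\le\mathrm{OPT}$ is the optimum without fairness constraints.*

## 5 Algorithm and Theoretical Analysis

Our relaxation describes the cluster of each point $j$ by a probability distribution $M_{j\cdot}$ on $\mathcal P$. The variable $z_j$ stands for the reciprocal of that cluster's size. Write $M(A,A')=\sum_{j\in A,\,j'\in A'}M_{jj'}$. We minimize $\|M\|_p=(\sum_{j,j'}M_{jj'}d(j,j')^p)^{1/p}$ subject to
$$M_{jj'}=M_{j'j},\qquad 0\le M_{jj'}\le z_j\le1,\qquad M(j,\mathcal P)=1,\tag{2}$$
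$$l_h+m_h^-z_j\ \le\ M(j,G)\ \le\ u_h-m_h^+z_j\qquad\text{for all }j,\ h,\ G\in\mathcal G_h.\tag{3}$$

**Lemma 5.1.** *For a feasible instance, we can find a solution of (2) and (3) with $\|M\|_p\le2\,\mathrm{OPT}$ in polynomial time.*

Summing (3) over a set $C$ shows that the vector $M(C,\cdot)$ is a fractional cluster with the right proportions. There are two situations in which we can make it integral. If little $M$-weight leaves $C$, then $C$ itself is close to $M(C,\cdot)$. If $C$ is much larger than $D$, then a random sample approximates $M(C,\cdot)$ on all of $\mathcal G$. We will partition the points so that these two methods together handle every part.

### 5.1 Our Algorithm: TileAlg

We first need a way to merge parts that have too much of some quantity with parts that have room for it. Suppose that each part has a *demand* $b(C)\ge0$. Call it a *donor* if $b(C)\le|C|$, and a *recipient* otherwise. A *transfer* consists of numbers $f_{XY}\ge0$, for recipients $X$ and donors $Y$, such that
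$$\sum_Yf_{XY}=b(X),\qquad\sum_Xf_{XY}\le|Y|.$$
Put $\|f\|_p=(\sum f_{XY}\,d(c_X,c_Y)^p)^{1/p}$.

**Lemma 5.2.** *Given a centered partition and a transfer $f$, we can merge parts in polynomial time so that every new part $C$ has total demand at most $7|C|$. The cost increases by at most $8\|f\|_p$.*

For a set $C$ of vertices in a graph, let $\partial C$ be the set of vertices of $C$ with a neighbor outside $C$. Ordinary ball growing bounds the total boundary of a partition. Fairness requires a bound for each part separately, which the next lemma provides.

In the following lemmas, $0<\varepsilon\le1/2$, $L\ge2$ is an integer, and running times may depend polynomially on $1/\varepsilon$. A part is *large* if it has at least $L$ points, and *small* otherwise.

**Lemma 5.3.** *In any graph, we can compute in polynomial time a centered partition such that every vertex is within $O(\varepsilon^{-1}\log L)$ hops of its center, and every small part satisfies $|\partial C|\le\varepsilon|C|$.*

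The proof is a local search. If a transfer over short distances exists, Lemma 5.2 applies. Otherwise a minimum cut identifies a region that can be partitioned better.

We apply Lemma 5.3 at every distance scale. Call a pair of points in different parts *exposed* unless both parts are large. Let $\operatorname{leak}(C)$ be the sum of $M_{jj'}$ over exposed pairs with $j\in C$.

**Lemma 5.4.** *Given a solution of (2), we can compute in polynomial time a centered partition of cost $O(\varepsilon^{-1-2/p}\log L)\,\|M\|_p$ in which every part satisfies $\operatorname{leak}(C)\le30\varepsilon|C|$.*

Merging parts creates no exposed pairs, so it preserves this bound on the leak. One further round of merging takes care of the margins. Write $z(C)=\sum_{j\in C}z_j$.

**Lemma 5.5.** *Given a solution of (2) and a centered partition $\Pi$, we can merge parts in polynomial time so that every new part has $z(C)\ge1-\varepsilon$. The new cost is $O(\varepsilon^{-1/p})(\operatorname{cost}(\Pi)+\|M\|_p)$.*

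It remains to round. A *fractional assignment* has entries $x_{Cj}\ge0$ with $\sum_Cx_{Cj}=1$ for every point $j$. Its cost is $(\sum x_{Cj}\,d(j,c_C)^p)^{1/p}$. Write $x_C(G)=\sum_{j\in G}x_{Cj}$ and $w_C=x_C(\mathcal P)$.

**Lemma 5.6.** *Let $L=\lceil(c_0D/\varepsilon)^3\rceil$ for a sufficiently large absolute constant $c_0$. Consider a fractional assignment with at most $n$ clusters, each of which either has only integral entries or has $w_C\ge L$. In expected polynomial time we can find an integral assignment of no greater cost whose clusters $\hat C$ satisfy*
$$\big|\,|\hat C\cap G|-x_C(G)\big|\le\varepsilon w_C\qquad\text{for all }G\in\mathcal G\cup\{\mathcal P\}.$$

The proof uses the local lemma, which keeps $L$ independent of the number of clusters.

> **Algorithm 1: TileAlg**
>
> 1. Set $\varepsilon=\lambda/35$ and take $L$ from Lemma 5.6.
> 2. Compute $(M,z)$ by Lemma 5.1.
> 3. Compute a partition by Lemma 5.4 and coarsen it by Lemma 5.5. Call the result $\Pi$.
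> 4. For each ordered pair $(j',j)$, assign an $M_{j'j}$ fraction of $j$ to the part of $j$ if the pair is exposed, and to the part of $j'$ otherwise.
> 5. Round this assignment by Lemma 5.6.
> 6. Reduce to $k$ centers by Observation 4.1.

**Theorem 5.1.** *For every feasible instance and every $\lambda\in(0,1/2]$, TileAlg returns a $\lambda$-violating solution of cost*
$$O\big(\lambda^{-1-3/p}\log(D/\lambda)\big)\cdot\mathrm{OPT}.$$
*Its expected running time and number of oracle calls are polynomial in the input size and $1/\lambda$.*

For fixed $\lambda$, the ratio in the model of Duppala et al. is a constant for all three objectives. For $k$-center in that model, their constant is better than ours.

### 5.2 The Logarithm Is Necessary

The next theorem shows that the dependence on $D$ cannot be improved, even with an unlimited number of centers.

**Theorem 5.2.** *There are absolute constants $c,\lambda_0>0$ with the following property. Fix $p$, a violation $0<\lambda\le\lambda_0$, and an integer $D\ge\lambda^{-2}$. It is NP-hard to distinguish instances with $\mathrm{OPT}\le n^{1/p}$ from instances in which every $\lambda$-violating solution costs more than*
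$$c\,\lambda^{-1+1/p}\log D\cdot n^{1/p}.$$
*This holds with two colors, zero margins, $k=n$, and an explicit list of at most $2^{D-1}$ colorings. The same gap, with $\log n$ in place of $\log D$, holds for a class of uncertainty sets that have a polynomial-time oracle.*

The proof starts from an exact cover problem whose incidence graph looks locally like a tree. On a tree, linear programming duality turns a nearly fair cluster into a nearly exact cover of that cluster. A cheap clustering would therefore give a nearly exact cover of all the points.

Theorems 5.1 and 5.2 give the table in Section 1. For $p=\infty$ they match in both $\lambda$ and $D$. For $p\in\{1,2\}$ we leave the exponent of $\lambda$ open.

The algorithm never uses the fact that a coloring has disjoint classes, and the hard instances only bound the share of each possible red set. So for fixed $\lambda\le\lambda_0$, the two theorems also give a tight ratio of $\Theta(\log\log\Delta)$ in the overlapping-groups model of Bera et al. (2019).

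### 5.3 The Price of Not Knowing the Groups

So far the benchmark has been the robust optimum. For $k$-center we can also compete with a decision maker who knows the true coloring.

**Theorem 5.3.** *Let $p=\infty$ and let the margins be zero.*

*(a) There is a deterministic algorithm that reads only the metric, $k$, $\lambda\in(0,1/2]$ and a radius $R$, and runs in time polynomial in the input size and $1/\lambda$. For every coloring and all bounds that admit a fair solution of radius at most $R$, its output is $\lambda$-violating and has radius $O(\lambda^{-1}R\log n)$.*

*(b) For every sufficiently small $\lambda$ and infinitely many $n$, there is an instance in which each coloring in $\mathcal U$ has its own fair solution of radius $1$, but every $\lambda$-violating solution for $\mathcal U$ has radius $\Omega(\lambda^{-1}\log n)$.*

Thus a single clustering is nearly fair for every attribute, recorded or not, for which fairness at radius $R$ was possible.

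## A Useful Facts

**Fact A.1 (ball growing).** *Let $r=2\lceil\log_{1+\gamma}L\rceil$. In a graph, let $X_t$ be the set of vertices within $t$ hops of a nonempty set $X_0$. If $|X_r|\le L|X_0|$, then for some $t<r$ the edges leaving $X_t$ have at most $\gamma|X_t|$ distinct endpoints.*

*Proof.* Some odd $t<r$ has $|X_{t+1}|\le(1+\gamma)|X_{t-1}|$, since otherwise $|X_r|>L|X_0|$. All the endpoints lie in $X_{t+1}\setminus X_{t-1}$. ∎

We also use four published results.

**Fact A.2 (Sauer, 1972).** *A family of VC dimension at most $D$ has at most $(a+1)^D$ distinct intersections with a set of size $a$.*

**Fact A.3 (Moser and Tardos, 2010).** *Consider at most $n$ events determined by independent variables, and let $0<\eta\le1/2$. Suppose that each event has probability at most $\eta(1-\eta)^a$, where $a$ is the number of other events sharing a variable with it. Repeatedly resampling the variables of an event that occurs avoids all the events after at most $n$ resamplings in expectation.*

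**Fact A.4 (Petrank, 1994).** *For some $\delta_0>0$, the following is NP-hard. Given triples on $n_0$ elements, with each element in at most three triples, decide whether there is a perfect matching or every matching leaves at least $\delta_0n_0$ elements uncovered.*

**Fact A.5 (Lubotzky et al., 1988).** *For every $g\ge1$, one can construct in time $2^{O(g)}$ a 30-regular bipartite graph with $2^{O(g)}$ vertices, girth at least $2g$, and second largest eigenvalue at most $2\sqrt{29}<11$.*

## B Omitted Proofs

Sums of $p$-th powers are written for finite $p$. For $p=\infty$, the same constructions give the corresponding bounds on maxima.

### Proof of Observation 4.1

Compute a set $S$ of at most $k$ centers with unconstrained cost $O(\mathrm{OPT}_0)$ (Gonzalez, 1985; Gupta and Tangwongsan, 2008). Assign each part $C$ to the point of $S$ nearest to $c_C$. A point $j\in C$ travels at most
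$$d(j,c_C)+d(c_C,S)\le2d(j,c_C)+d(j,S).$$
The new clusters are unions of $\lambda$-fair parts. ∎

### Proof of Lemma 5.1

Take an optimal solution $(S,\phi)$. For $j,j'$ in the same cluster $C$, set $M_{jj'}=z_j=1/|C|$. Set all other entries to zero. Then (2) and (3) hold.

On the support of $M$ we have $d(j,j')\le d(j,\phi(j))+d(j',\phi(j'))$. All rows and columns sum to one, so Minkowski's inequality gives $\|M\|_p\le2\,\mathrm{OPT}$.

The oracle separates (3), so the ellipsoid method minimizes the linear function $\|M\|_p^p$. For $p=\infty$, try each pairwise distance as a limit on the support. ∎

### Proof of Lemma 5.2

Cancel cycles in the support of $f$, without increasing $\|f\|_p$, until the support is a forest. Root each tree at a donor.

*First pass.* Every recipient $X$ that sends at least $b(X)/2$ to its parent $Y$ joins $Y$. Since $|X|<b(X)\le2f_{XY}$, the cost rises by at most $2^{1/p}\|f\|_p$. Each enlarged donor $Y^+$ has both size and demand at most $3|Y|$.

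*Second pass.* Every remaining recipient $X$ sends more than $b(X)/2$ to its children. Let $\tau_X$ be the least distance such that the children with centers within $\tau_X$ of $c_X$ receive at least $b(X)/4$ from $X$. These children have total size at least $b(X)/4$. By minimality, at least $b(X)/4$ units from $X$ travel a distance of $\tau_X$ or more. Hence
$$\sum_Xb(X)\tau_X^p\le4\|f\|_p^p.$$

If one of these children has $|Y|\ge b(X)/4$, let $X$ join $Y^+$. Otherwise choose some of them with total size between $b(X)/4$ and $b(X)/2$, and let their sets $Y^+$ join $X$. A donor has at most one parent, so these choices do not conflict.

In either case, at most $3b(X)/2$ points have their center moved, each by at most $\tau_X$. The second pass therefore raises the cost by at most $6^{1/p}\|f\|_p$. The new part has demand at most $b(X)+3\sum|Y|\le7\sum|Y|$, where the sums run over the chosen children. ∎

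### Proof of Lemma 5.3

Let $V$ be the vertex set, and measure distances in hops. Put $\alpha=\varepsilon/7$ and $\gamma=\alpha/8$, and take $r$ from Fact A.1. Starting from singletons, we maintain a centered partition of radius at most $r$. Its potential is
$$\Phi(\Pi)=\sum_{C\in\Pi}\Big(|\partial C|+\min\{|\partial C|,\alpha|C|\}\Big)\le2|V|.$$

Give each part the demand $|\partial C|/\alpha$. Call a part *crowded* if it is not a donor and $|B(c_C,3r)|\ge L$. Set the crowded parts aside. Among the other parts, use a maximum flow to look for a transfer that only connects centers at distance at most $3r$.

*If there is no such transfer, we decrease $\Phi$.* A minimum cut gives a nonempty family $\mathcal X$ of uncrowded recipients with
$$\sum_{C\in\mathcal X}|\partial C|>\alpha|W|,\tag{4}$$
where $W$ is the union of the donors whose centers are within $3r$ of a center of $\mathcal X$.

Let $X_0=\bigcup\mathcal X$. Its $r$-neighborhood lies in the balls $B(c_C,2r)$ with $C\in\mathcal X$, so it has at most $L|X_0|$ vertices. Let $X\supseteq X_0$ be the set given by Fact A.1. Every donor that meets $X$ is contained in $W$. Also, every ball of radius $r$ around a vertex of $X$ has fewer than $L$ vertices.

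Cut $X$ into pieces as follows. Pick a remaining vertex of $X$ as a center, apply Fact A.1 to it in the graph induced by the remaining vertices of $X$, and remove the resulting ball. Repeat until $X$ is exhausted. Let $\Pi'$ consist of these pieces and the nonempty sets $C\setminus X$, which keep their old centers. Its radius is at most $r$.

Let $Z$ be the set of endpoints of edges that leave $X$ or join two pieces. Then $|Z|\le2\gamma|X|$. The boundary of each piece lies in $Z$, and $\partial(C\setminus X)\subseteq(\partial C\setminus X)\cup Z$.

For $v\in C\in\Pi$, define
$$\psi(v)=\begin{cases}2\cdot\mathbf 1[v\in\partial C]&\text{if $C$ is a donor,}\\ \mathbf 1[v\in\partial C]+\alpha&\text{otherwise.}\end{cases}$$
Then $\Phi(\Pi)=\psi(V)$. In $\Phi(\Pi')$, bound the minimum by its first argument for pieces and for remnants of donors. Bound it by its second argument for the other remnants. This gives
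$$\Phi(\Pi')\le\psi(V\setminus X)+2|Z|\le\Phi(\Pi)-\psi(X)+\alpha|X|/2.$$
No vertex of $X\setminus W$ lies in a donor. So by (4),
$$\psi(X)\ge\sum_{C\in\mathcal X}|\partial C|+\alpha|X\setminus W|>\alpha|X|.$$
Thus $\Phi$ drops by at least $\alpha/2$. After at most $4|V|/\alpha$ steps, a transfer exists.

*Once there is a transfer, we finish.* Apply Lemma 5.2 with $p=\infty$ to the uncrowded parts. The resulting parts have radius at most $25r$ and satisfy $|\partial C|\le7\alpha|C|=\varepsilon|C|$.

Choose a maximal family of crowded parts whose centers are pairwise more than $56r$ apart. Each chosen part $C$ absorbs all parts whose centers are within $28r$ of $c_C$. It then contains $B(c_C,3r)$, so it is large. Every crowded part still left joins a chosen part whose center is within $56r$ of its own.

All crowded parts now lie inside large parts, and the radius is at most $57r=O(\varepsilon^{-1}\log L)$. ∎

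### Proof of Lemma 5.4

Let $\kappa=O(\varepsilon^{-1}\log L)$, with $\kappa\ge1$, bound the radius in Lemma 5.3. Put $R_0=0$, let $R_1$ be the least positive distance, and put $R_{t+1}=2R_t$ for $t\ge1$.

*Step 1: forming the parts.* Start with $A_0=\mathcal P$. In round $t$, apply Lemma 5.3 to the graph on $A_t$ that joins points at distance at most $R_t$. Treat each resulting set $C$ by the first rule that applies.

1. If $|C|\ge L$, it becomes a large part.
2. If a point of $C$ is within $R_t$ of a point placed in a large part in an earlier round, then $C$ joins that part.
3. If the pairs $(j,j')$ with $j\in C$ and $d(j,j')>R_t$ have total $M$-weight at most $\varepsilon|C|$, then $C$ becomes a small part.
4. Otherwise the points of $C$ go to $A_{t+1}$.

No point survives a round with $R_t\ge\|M\|_\infty$, so there are polynomially many rounds. Put $\sigma_j=R_t$ if $j$ is placed in round $t$.

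By rule 3, the pairs longer than $R_t$ have total weight at least $\varepsilon|A_{t+1}|$. Also, $R_t<d(j,j')$ implies $R_{t+1}\le2d(j,j')$. Hence
$$\|\sigma\|_p^p\le\sum_{t\ge0}R_{t+1}^p|A_{t+1}|\le\frac1\varepsilon\sum_{j,j'}M_{jj'}\sum_{t:\,R_t<d(j,j')}R_{t+1}^p\le\frac{2^{p+1}}\varepsilon\|M\|_p^p.$$
So $\|\sigma\|_p\le4\varepsilon^{-1/p}\|M\|_p$.

Each point $j$ is within $6\kappa\sigma_j$ of its center. Under rules 1 and 3, the distance is at most $\kappa\sigma_j$. Under rule 2, induction bounds it by $2\kappa R_t+R_t+6\kappa R_{t-1}\le6\kappa R_t$.

*Step 2: charging the exposed pairs.* Let $Y$ be a small part formed in round $t$. Say that $Y$ *owns* a pair with $j\in Y$ and $j'\notin Y$ if $d(j,j')>R_t$ or $j'\in A_t$. The owned pairs longer than $R_t$ weigh at most $\varepsilon|Y|$ by rule 3. The other owned pairs have $j\in\partial Y$, so they also weigh at most $\varepsilon|Y|$.

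If $Y$ does not own the pair, then $d(j,j')\le R_t$ and $j'$ was placed earlier. Rule 2 did not apply to $Y$, so $j'$ lies in an earlier small part, and that part owns the pair. Thus every exposed pair is owned by at least one of its two parts. Large parts own nothing.

Let $a_{XY}$ be the weight of the exposed pairs between $X$ and $Y$ that $X$ does not own. Put $a_X=\sum_Ya_{XY}$. We have shown that
$$\sum_Xa_{XY}\le2\varepsilon|Y|,\qquad\operatorname{leak}(X)\le a_X+2\varepsilon|X|.\tag{5}$$
Order the parts with the large ones first, followed by the small ones from the latest round to the earliest. Then $a_{XY}>0$ implies that $Y$ is small and comes after $X$.

*Step 3: a transfer.* Give $X$ the demand $b(X)=a_X/(4\varepsilon)$, and process the parts in order. A recipient $X$ sends its own demand, together with everything it has received, to the parts $Y$ in the proportions $a_{XY}/a_X$. A donor keeps what it receives.

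We claim that each part $Y$ receives at most $|Y|$. By induction, a preceding recipient $X$ receives at most $|X|<b(X)$. It therefore sends at most $2b(X)a_{XY}/a_X=a_{XY}/(2\varepsilon)$ to $Y$, and the claim follows from (5). All demand ends at donors, so recording its origins and destinations gives a transfer $f$.

To bound $\|f\|_p$, split the demand of a recipient $X$ into portions $M_{jj'}/(4\varepsilon)$, one for each exposed pair with $j\in X$ that $X$ does not own. Such a portion first moves to the center of the small part containing $j'$. This is a distance of at most $6\kappa\sigma_j+d(j,j')+\kappa\sigma_{j'}$.

Each later move goes from a small part of some round $t$ to a small part of an earlier round. The two parts contain points within $R_t$ of each other, so the move has length at most $3\kappa R_t$. These moves total at most $6\kappa\sigma_{j'}$. Since the rows and columns of $M$ sum to one, Minkowski's inequality gives
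$$\|f\|_p\le\varepsilon^{-1/p}\big(13\kappa\|\sigma\|_p+\|M\|_p\big)=O(\kappa\varepsilon^{-2/p})\|M\|_p.$$

Now apply Lemma 5.2. The cost is at most $6\kappa\|\sigma\|_p+8\|f\|_p$, as required. By (5), each new part has leak at most $4\varepsilon\cdot7|C|+2\varepsilon|C|=30\varepsilon|C|$. ∎

### Proof of Lemma 5.5

Let $\rho_j$ be the least radius such that the parts $C$ with $d(j,c_C)\le\rho_j$ satisfy $\sum_CM(C,j)\ge1-\varepsilon$. Since $M(C,j)\le z(C)$, these parts have total $z$-value at least $1-\varepsilon$.

By minimality, $\varepsilon\rho_j^p\le\sum_{C\in\Pi}M(C,j)\,d(j,c_C)^p$. Summing over $j$ and using Minkowski's inequality gives
$$\|\rho\|_p\le\varepsilon^{-1/p}\big(\operatorname{cost}(\Pi)+\|M\|_p\big).$$

Scan the points by nondecreasing $\rho_j$, and select $j$ unless a selected point lies within $2\rho_j$ of it. Send each part to the selected point nearest to its center, and merge the parts sent to the same point.

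Distinct selected points $i,i'$ satisfy $d(i,i')>2\max\{\rho_i,\rho_{i'}\}$. So $i$ receives every part centered within $\rho_i$ of it, which gives the bound on $z$. A point $j\in C$ ends within $2d(j,c_C)+2\rho_j$ of its new center, which gives the bound on the cost. ∎

### Proof of Lemma 5.6

Choose the least $T$ with $2^{-T}\le\varepsilon/(4n^2)$. Round every entry down to a multiple of $2^{-T}$, and give each point's remainder to the nearest center in its support. The cost does not rise, and each $x_C(G)$ changes by at most $\varepsilon/4$. Entries equal to $0$ or $1$ never change, here or below. So we only need to follow clusters with $w_C\ge L$.

We run stages $t=T,\dots,1$. At the start of stage $t$, all entries are multiples of $2^{-t}$. Call an entry *odd* if it is an odd multiple. Each point has an even number of odd entries, and we pair them arbitrarily. For each pair, an independent fair coin decides which entry gains $2^{-t}$ and which loses it.

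Fix a cluster $C$ with original mass $w=w_C$. Its *bad event* is that $x_C(G)$ changes in this stage by more than $\varepsilon2^{-t/4}w/8$, for some $G\in\mathcal G\cup\{\mathcal P\}$. We have $\sum_{t\ge1}2^{-t/4}<6$. So avoiding all bad events keeps the total error below $\varepsilon w$, and in particular keeps the mass below $2w$.

The cluster therefore has $a\le2^{t+1}w$ odd entries, which are governed by distinct coins. By Fact A.2 and Hoeffding's inequality, its bad event has probability at most
$$4\,(2^{t+2}w)^D\exp\big(-\varepsilon^22^{t/2}w/256\big).$$
This event shares coins with at most $a$ others. For $\eta=\varepsilon^22^{-t-11}$ we have $(1-\eta)^a\ge e^{-2\eta a}\ge\exp(-\varepsilon^2w/512)$. So Fact A.3 applies provided that
$$\ln(4/\eta)+D\ln(2^{t+2}w)\le\varepsilon^22^{t/2}w/512.$$
The left side is $O(Dt\log w)$, and $w\ge L$ gives $D/\varepsilon^2\le w^{2/3}/c_0^2$. Hence the inequality holds for all $t\ge1$ when $c_0$ is large enough. The oracle detects bad events, so we can avoid them all in expected polynomial time.

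Reversing all coins also avoids the bad events. For finite $p$, it negates the change in the $p$-th power of the cost, so one of the two outcomes does not increase the cost. We use that one. For $p=\infty$ either will do, since the support never grows.

After stage $t$, all entries are multiples of $2^{-(t-1)}$. After stage $1$ they are integral. ∎

### Proof of Theorem 5.1

The partition $\Pi$ has cost $O(\varepsilon^{-1-3/p}\log L)\cdot\mathrm{OPT}$. Every part satisfies $\operatorname{leak}(C)\le30\varepsilon|C|$ and $z(C)\ge1-\varepsilon$.

Consider the assignment $x$ of line 4. For a small part, $x_C$ is the indicator of $C$. For any part, $x_C$ is obtained from $M(C,\cdot)$ by removing mass $\operatorname{leak}(C)$ outside $C$ and adding the same mass inside $C$. Therefore
$$w_C=|C|,\qquad|x_C(G)-M(C,G)|\le30\varepsilon|C|.$$
So Lemma 5.6 applies. The cost of $x$ is at most $2\operatorname{cost}(\Pi)+\|M\|_p$, and the cost bound follows from Observation 4.1.

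For fairness, sum (3) over $j\in C$:
$$l_h|C|+m_h^-z(C)\le M(C,G)\le u_h|C|-m_h^+z(C).$$
This implies $m_h^\pm z(C)\le|C|$, and so $m_h^\pm\le2|C|$. Replacing $z(C)$ by $1$ therefore loses at most $2\varepsilon|C|$. Adding the errors from the leak and from rounding, we get
$$(l_h-33\varepsilon)|C|+m_h^-\le|\hat C\cap G|\le(u_h+33\varepsilon)|C|-m_h^+.$$
Finally, $\big||\hat C|-|C|\big|\le\varepsilon|C|$. So (1) holds for $\hat C$ with violation at most $34\varepsilon/(1-\varepsilon)\le\lambda$. ∎

### Proof of Theorem 5.2

Given nonnegative integer weights $y_e$ on the sets of a set system, define the *load* of an element by $y(v)=\sum_{e\ni v}y_e$. The *defect* of $y$ is $\operatorname{def}(y)=\sum_v|y(v)-1|$.

**Lemma B.1.** *There is an absolute constant $\delta>0$ with the following property. Given an instance of Fact A.4 and integers $s\ge1$ and $g\ge2$, we can construct a set system on $n\le sn_0\,2^{O(g)}$ elements, in time polynomial in this bound, such that:*

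1. *Every set has even size.*
2. *The incidence graph arises from a graph of maximum degree $30$ and girth at least $2g$ by replacing each edge with a path of length $4s+1$.*
3. *In the yes case there is an exact cover. In the no case every $y$ has defect at least $\delta n/s$.*

*Proof.* We first show that in the no case, any weights $\mu$ on the original triples have defect at least $\delta_0n_0/6$. The triples of positive weight whose elements all have load one form a matching. An element missed by this matching either has load zero or lies in a positive-weight triple that contains an element of load at least two. There are at most $2\sum_v(\mu(v)-1)_+$ such triples. So at most $6\operatorname{def}(\mu)$ elements are missed.

*Raising the girth.* Take the graph $\Gamma$ of Fact A.5, with sides $V_1,V_2$ of size $\nu$ each. Remove six disjoint perfect matchings, viewed as bijections $\pi_1,\dots,\pi_6:V_2\to V_1$, and call the remainder $\Gamma'$. By the eigenvalue bound, a set $X$ of at most $\nu$ vertices has at least $(19/2-6)|X|\ge|X|$ edges leaving it in $\Gamma'$.

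By König's edge-coloring theorem, we can label each incidence of a triple $\tau$ and an element $v$ by $i(\tau,v)\in\{1,2,3\}$, with distinct labels at each triple and at each element. The new system has a set $(\tau,a)$ for each triple $\tau$ and each vertex $a$ of $\Gamma$. It has two kinds of elements.

- For each $\tau$ and each edge $ab$ of $\Gamma'$, the element $(\tau,ab)$ lies in $(\tau,a)$ and $(\tau,b)$.
- For each original element $v$, each $b\in V_2$ and each $o\in\{0,3\}$, the element $(v,b,o)$ lies in $(\tau,\pi_{i(\tau,v)+o}(b))$ for every $\tau\ni v$.

The sets have size $30$ or $24$. There are at most $n_0$ triples, so there are at most $26\nu n_0$ elements and $54\nu n_0$ incidences.

Map $(\tau,a)$ to $a$, map $(v,b,o)$ to $b$, and regard $(\tau,ab)$ as the edge $ab$. This sends each cycle of the incidence graph to a closed non-backtracking walk in $\Gamma$ that is no longer than the cycle. So the girth is at least $2g$.

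A perfect matching with indicator $\mu$ gives an exact cover: take $y_{\tau,a}=\mu_\tau$ on $V_1$ and $y_{\tau,a}=1-\mu_\tau$ on $V_2$.

Conversely, take any $y$. Put $f_\tau(a)=y_{\tau,a}$ on $V_1$ and $f_\tau(a)=1-y_{\tau,a}$ on $V_2$. Let $\mu_\tau$ be the $\nu$-th largest value of $f_\tau$. It is a nonnegative integer, because $f_\tau\ge0$ on $V_1$. Applying the expansion of $\Gamma'$ to the level sets above and below $\mu_\tau$ gives
$$\sum_a|f_\tau(a)-\mu_\tau|\le\sum_{ab\in\Gamma'}|f_\tau(a)-f_\tau(b)|=\sum_{ab\in\Gamma'}|y(\tau,ab)-1|.$$
Also, for every $v$ and every $b\in V_2$,
$$|\mu(v)-1|\le|y(v,b,0)-1|+\sum_{\tau\ni v}\big|f_\tau(\pi_{i(\tau,v)}(b))-\mu_\tau\big|.$$
Summing over $v$ and $b$ gives $\nu\operatorname{def}(\mu)\le3\operatorname{def}(y)$. In the no case, therefore, $\operatorname{def}(y)\ge\delta_0\nu n_0/18$.

*Subdividing.* For each incidence $v\in e$, create elements $v_1,\dots,v_{2s}$. Replace $v$ by $v_1$ in $e$, and add the sets $\{v_1,v_2\},\{v_2,v_3\},\dots,\{v_{2s},v\}$. An exact cover extends by alternating along each path. For any $y$, an alternating sum along the path gives
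$$\big|y_e-y_{\{v_{2s},v\}}\big|\le\sum_{i=1}^{2s}|y(v_i)-1|.$$
So restricting $y$ to the system before subdivision does not increase its defect. Since $n\le134s\nu n_0$, we may take $\delta=\delta_0/(18\cdot134)$. ∎

*The clustering instance.* Apply Lemma B.1 with $s=\lfloor\delta/(4\lambda)\rfloor$, which is positive if $\lambda_0\le\delta/4$. Put $r=sg$. The points are the elements. The distance between two points is half their distance in the incidence graph, capped at $3r$.

Property 2 has two consequences. First, every ball of radius $2r+1$ has at most $q=s\,2^{c_1g}$ points, for an absolute integer $c_1$. Second, the incidence graph has girth greater than $4r+2$, so a ball of radius $r$ and the sets meeting it induce a forest. The corresponding incidence matrix is totally unimodular, because a forest has at most one perfect matching.

The colors are red and blue, and the only nontrivial bound is $u_{\rm red}=1/2$. Call $Q\subseteq\mathcal P$ *admissible* if $|Q\cap e|\le|e|/2$ for every set $e$. We need an uncertainty set with two properties:

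- (i) Every red set is admissible.
- (ii) Every admissible subset of a ball of radius $r$ is contained in some red set.

For the oracle version, let the red sets be exactly the admissible subsets of such balls. By total unimodularity and property 1, the oracle can be implemented with one linear program per ball. Take $g=\lceil\log_2(sn_0)\rceil$. The reduction is then polynomial, and $g=\Omega(\log n)$.

For the explicit version, greedily divide the points into $q$ classes so that points in one class are more than $2r+1$ apart. No set $e$ meets two of the radius-$r$ balls centered in one class. List the admissible subsets of each ball, padding each list with empty sets to length $2^q$. For each class and each index $i$, form a red set as the union of the $i$-th subsets of that class's balls.

This gives at most $q2^q$ colorings, and they satisfy (i) and (ii). Take the largest $g$ with $q\le D/2$, so that $q2^q\le2^{D-1}$. Since $s\le\sqrt D$, we have $g=\Omega(\log D)$ and $g\ge2$ when $\lambda_0$ is small enough.

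*Yes case.* By (i), the sets of an exact cover are fair clusters of radius $1$. So $\mathrm{OPT}\le n^{1/p}$.

*No case.* Take a cluster $C$ of a $\lambda$-violating solution, and let $C'$ consist of its points within distance $r$ of its center. Consider the linear program
$$\max\Big\{x(C')\ :\ x\in[0,1]^{C'},\ \ x(e\cap C')\le|e|/2\ \text{ for all }e\Big\}.$$
Its matrix is totally unimodular and its data are integral. So both it and its dual have integral optimal solutions. Its value is thus the size of an admissible subset of $C'$, which by (ii) is at most $(1/2+\lambda)|C|$. The dual gives nonnegative integers $y_e$ with
$$\frac12\sum_{v\in\mathcal P}y(v)+\sum_{v\in C'}(1-y(v))_+\le\Big(\frac12+\lambda\Big)|C|.$$
The left side equals $\frac12|C'|+\frac12\sum_v|\mathbf 1_{C'}(v)-y(v)|$. It follows that
$$\sum_v|\mathbf 1_C(v)-y(v)|\le2\lambda|C|+2|C\setminus C'|.$$

Let $F$ be the number of points farther than $r$ from their centers. Adding the vectors $y$ over all clusters gives weights of defect at most $2\lambda n+2F$. By Lemma B.1, this defect is at least $\delta n/s\ge4\lambda n$. Hence $F\ge\lambda n$, and the cost exceeds
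$$r(\lambda n)^{1/p}=\Omega\big(g\,\lambda^{-1+1/p}\big)\,n^{1/p}.\qquad∎$$

### Proof of Theorem 5.3

(a) Apply Lemma 5.3, with $\varepsilon=\lambda$ and $L=n+1$, to the graph that joins points at distance at most $2R$. Every part $C$ has radius $O(\lambda^{-1}R\log n)$ and satisfies $|\partial C|\le\lambda|C|$.

Fix any coloring and bounds with a fair solution of radius at most $R$. Each cluster of that solution that meets $C\setminus\partial C$ lies inside $C$. So $C$ is a union of fair clusters and at most $\lambda|C|$ other points, which makes it $\lambda$-fair. Since $\mathrm{OPT}_0\le R$, Observation 4.1 completes the proof.

(b) Let $s$ be the largest odd integer below $1/(120\lambda)$. Replace each edge of the graph in Fact A.5 by a path of length $s$, and use the shortest-path metric. Set $k=n$ and set all proportion bounds to $1/2$.

The original graph splits into 30 perfect matchings. Each extends to a perfect matching of the subdivided graph by alternating along the paths, and these 30 extensions cover all edges. Let $\mathcal U$ consist of the red–blue colorings under which one of the 30 extensions has only bichromatic edges. Each such coloring has a fair solution of radius $1$.

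A cluster $C$ of radius less than $sg/2$ induces a forest. A component of this forest with $b$ original vertices has $28b+2$ edges leaving it, and has at most $\max\{s,30sb\}$ vertices. So at least $|C|/(2s)$ edges leave $C$. One of the 30 matchings contains at least $|C|/(60s)$ of these edges.

Color that matching bichromatically, making the end in $C$ of each leaving edge red. The red share of $C$ is then at least $1/2+1/(120s)>1/2+\lambda$. Therefore every $\lambda$-fair cluster has radius at least $sg/2$. Since $n\le s\,2^{O(g)}$, this is $\Omega(\lambda^{-1}\log n)$ whenever $g\ge\log_2s$. ∎
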